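\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\res}{res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Convergence without Semialgebraicity\\ for Two-stage Stochastic Minimax Problems}
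\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun and Chen showed that their inexact parallel proximal gradient descent ascent (IPPGDA) algorithm converges to a single critical point of a sampled two-stage stochastic minimax problem when the data are semialgebraic. This paper removes that hypothesis by adding a restart safeguard. The whole sequence of iterates then converges to one KKT point, with no Kurdyka--{\L}ojasiewicz condition of any kind. With growing samples it converges almost surely for the true problem, under any compactly supported distribution. On semialgebraic problems, with suitable stepsizes, the method is IPPGDA from some iteration on and has finite length. With $n\ge4$ first-stage minimization variables, it reaches an $\eps$-KKT iterate in $O(\eps^{-(n-1)/2}\log\eps^{-1})$ oracle calls. We prove that this exponent is optimal: every deterministic or randomized first-order method whose iterates converge on all instances needs $\Omega(\eps^{-(n-1)/2})$ calls. In particular, for $n\ge6$, no method with the usual $O(\eps^{-2})$ guarantee converges on all instances.
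\end{abstract}

\section{Introduction}

The subject of this paper is the two-stage stochastic minimax problem of Sun and Chen \cite{SC},
\begin{equation}\label{eq:P}
\min_{x\in X}\max_{y\in Y}\; f(x)+\psi_1(x,y)+\mathbb{E}[\psi_2(x,y,\xi)]-g(y),
\end{equation}
with second-stage value
\begin{equation}\label{eq:P2}
\psi_2(x,y,\xi):=\min_{x_2:\;T(\xi)x+W(\xi)x_2\le h(\xi)}\;\;\max_{y_2:\;A(\xi)y+B(\xi)y_2\le c(\xi)}F_2(x_2,y_2,\xi).
\end{equation}
Here $X\subset\R^n$ and $Y\subset\R^m$ are nonempty, convex and compact, and $\xi$ is a random vector with support $\Xi$. For some $\sigma>0$, the data satisfy two standing conditions.
\begin{itemize}
\item The functions $f$ and $g$ are real-valued and lower semicontinuous (lsc), $\psi_1$ is $C^1$ with a Lipschitz gradient on $X\times Y$, and $g-\psi_1(x,\cdot)$ is $\sigma$-strongly convex for each $x\in X$.
\item For each $\xi\in\Xi$, $F_2$ is $\sigma$-strongly convex in $x_2$ and $\sigma$-strongly concave in $y_2$.
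\end{itemize}
No convexity in $x$ is assumed. A sample average approximation (SAA) problem \cite{SDR} is the special case in which $\Xi$ is finite.

Sun and Chen solve the SAA problem by the IPPGDA algorithm, an inexact form of a method of Cohen and Teboulle \cite{CT}. Their main theorem \cite[Theorem 5.1]{SC} has two parts. In general, the cluster points of the iterates are critical. For semialgebraic data, the sequence $\{x^k\}$ has finite length and $\{(x^k,y^k)\}$ converges. For the true problem they show that the distance from SAA KKT points to the KKT set tends to zero \cite[Theorem 4.1]{SC}, which does not give a limit point.

The same division runs through the literature on nonconvex descent methods. Convergence of the whole sequence is derived from the Kurdyka--{\L}ojasiewicz (KL) inequality, or from definability, which implies it \cite{AMA,ABS,BDLS}. This is the case for proximal descent ascent \cite{CZXL,CT}, and for the recent line-search and variable smoothing methods in \cite{MXZ,Tao}. Without such a condition, even a gradient trajectory of a smooth function can spiral forever \cite{AMA}. The restriction is serious in stochastic programming, because taking an expectation can destroy the KL property even for polynomial data (Example \ref{ex:1}).

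Complexity theory needs no KL condition, but it concerns approximate stationarity. Gradient descent ascent finds an $\eps$-stationary point of a smooth nonconvex-strongly concave problem in $O(\eps^{-2})$ steps \cite{LJJ}, and this order is optimal in high dimension, already for minimization \cite{CDHS}. In fixed dimension it can be lowered by a preliminary grid search \cite{Vav}, or by sampling walls that trap a descent path \cite{BM,HZ}. These bounds are for a prescribed accuracy and do not ask the outputs to converge as $\eps\downarrow0$. Conversely, exhaustive subdivision \cite{HT} can select a convergent sequence, but it gives up the local method on every instance. The preprint \cite{LM} studies which local minimax points can be limits of first-order methods, in a model that, like ours, separates queries from reported iterates.

We are not aware of earlier work that determines the cost of requiring convergence of the whole sequence. We obtain the following results.
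\begin{itemize}
\item We equip IPPGDA with a safeguard that restarts it when its path exceeds a summable length budget. The whole sequence then converges to a KKT point without semialgebraicity. Either it has finite length, or its limit is a global minimax point. A {\L}ojasiewicz inequality at the optimal value alone suffices, for small stepsizes, to make the number of restarts finite (Theorem \ref{t:main}).
\item With growing samples, the iterates converge almost surely to a single KKT point of the true problem \eqref{eq:P}, whatever the distribution on $\Xi$ (Theorem \ref{t:true}).
\item For $n\ge4$ the method has oracle complexity $O(\eps^{-(n-1)/2}\log\eps^{-1})$. We prove the lower bound $\Omega(\eps^{-(n-1)/2})$ for all first-order methods with convergent iterates, including randomized ones (Theorem \ref{t:lower}). Thus the worst-case cost of the safeguard, although exponential in $n$, cannot be avoided.
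\end{itemize}

Section 2 contains an example, the assumptions and the basic concepts. Section 3 establishes properties of the value functions. Section 4 constructs the restart points. Section 5 states the safeguarded algorithm and proves its convergence. Section 6 proves the lower bound, and Section 7 closes the paper.

\medskip
\noindent{\bf Notation} We write $z=(x,y)$. The open ball with center $p$ and radius $r$ is $\B(p,r)$, the closed unit ball is $\B$, and $\mathcal N_X$ is the normal cone to $X$. The functions $\bar f$ and $\bar g$ equal $f$ on $X$ and $g$ on $Y$, and $+\infty$ elsewhere. The symbol $\partial$ denotes the limiting subdifferential \cite{RW}, and $\prox_{\alpha\bar f}(v):=\argmin_u\{\bar f(u)+\frac1{2\alpha}\|u-v\|^2\}$. The letter $C$ denotes a positive constant that may change from line to line.

\section{An example, assumptions and concepts}

We begin with an example showing that semialgebraic data say little about the true problem.

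\begin{example}\label{ex:1}
Let $\omega$ be any smooth function with compact support in $(0,1)$ and $|\omega'''|<1$, and let $\xi$ have density $1+\omega'''$ on $[0,1]$. Take $X=[0,1]$, $Y=[-1,1]$, $f=0$, $\psi_1=-x^3/6$, $g=y^2/2$ and $F_2=(x_2^2-y_2^2)/2$, with constraints $x-x_2\le\xi$ and $y_2\le1$. Then
\[
\mathbb{E}[\psi_2(x,y,\xi)]=\frac12\int_0^x(x-s)^2(1+\omega'''(s))\,ds=\frac{x^3}{6}+\omega(x).
\]
Hence \eqref{eq:P} amounts to minimizing $\omega$. All data are polynomial, but $\omega$ may have infinitely many critical values, in which case the KL property fails.
\end{example}

The next two assumptions are taken from \cite[Section 2]{SC}. They are in force throughout Sections 3--5.

\begin{assumption}\label{a:1}
The function $F_2$ is continuous, its gradient in $(x_2,y_2)$ exists and is Lipschitz continuous, and $W(\xi)$ and $B(\xi)$ have full row rank for all $\xi\in\Xi$.
\end{assumption}

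\begin{assumption}\label{a:2}
The set $\Xi$ is compact, and $T,W,A,B,h,c$ are continuous on it.
\end{assumption}

Set
\begin{gather*}
\phi(z):=\psi_1(z)+\mathbb{E}[\psi_2(z,\xi)],\qquad G(x,y):=\bar g(y)-\phi(x,y),\\
\theta(x):=-\min_yG(x,y),\qquad \Psi:=\bar f+\theta,\qquad \Psi^*:=\min\Psi ,
\end{gather*}
with $\Psi=+\infty$ outside $X$. We show in Section 3 that $\phi$ is smooth and that $G(x,\cdot)$ has a unique minimizer $\tilde y(x)$.

\begin{definition}
The KKT residual of $z\in X\times Y$ is
\[
\cR(z):=\dist\big(0,\partial\bar f(x)+\nabla_x\phi(z)\big)+\dist\big(0,\partial\bar g(y)-\nabla_y\phi(z)\big).
\]
We call $z$ a KKT point if $\cR(z)=0$, and an $\eps$-KKT point if $\cR(z)\le\eps$. We call $z$ a global minimax point if $\Psi(x)=\Psi^*$ and $y=\tilde y(x)$.
\end{definition}

\begin{definition}\label{d:oracle}
An oracle call at $z\in X\times Y$ with tolerance $\delta>0$ returns approximations of $\phi(z)$ and $\nabla\phi(z)$, each with error at most $\delta$.
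\end{definition}

For an SAA problem, a call consists of solving the sampled second-stage problems inexactly and in parallel, as in \cite{SC}. General distributions are treated in Section \ref{s:true}. Beyond the operations of IPPGDA, our safeguard uses function values and projections onto $X$.

\begin{definition}\label{d:L}
The function $\Psi$ has the {\L}ojasiewicz property at the level $v\in\R$ if there are $\mu\in[\frac12,1)$ and $c_0,C_0>0$ such that
\[
|\Psi(x)-v|^{\mu}\le C_0\dist(0,\partial\Psi(x))\qquad\text{whenever }|\Psi(x)-v|\le c_0 .
\]
\end{definition}

An lsc semialgebraic function with bounded domain has this property at every level \cite[Theorem 11 and Corollary 12]{BDLS}. By the Tarski--Seidenberg theorem, $\Psi$ is semialgebraic if $\Xi$ is finite and $X,Y,f,g,\psi_1,F_2(\cdot,\cdot,\xi)$ are semialgebraic. This is the setting of \cite[Theorem 5.1(ii)]{SC}. We use Definition \ref{d:L} only to show that the safeguard eventually stops acting on such problems.

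\section{Properties of the value functions}

The first lemma is essentially \cite[Lemma 3.1]{SC}. We give a direct proof because we need constants that are uniform in $\xi$.

\begin{lemma}\label{l:second}
The function $\psi_2$ is concave in $y$ and differentiable in $z$, and $\nabla_z\psi_2$ is Lipschitz continuous in $z$ uniformly in $\xi$. Both $\psi_2$ and $\nabla_z\psi_2$ are continuous, hence bounded, on $X\times Y\times\Xi$.
\end{lemma}

\begin{proof}
Let $w=(x_2,y_2)$, $\mathsf F=(\nabla_{x_2}F_2,-\nabla_{y_2}F_2)$, $M=\operatorname{diag}(W,B)$ and $r=(h-Tx,c-Ay)$. The map $\mathsf F$ is $\sigma$-strongly monotone and Lipschitz in $w$. The smallest eigenvalue of $MM^\top$ is bounded away from zero on $\Xi$, and $w^0=M^\top(MM^\top)^{-1}r$ is feasible. So the KKT system of \eqref{eq:P2},
\[
\mathsf F(w,\xi)+M^\top\pi=0,\qquad 0\le\pi\perp r-Mw\ge0,
\]
has a unique solution $(w,\pi)$ for every $z\in\R^{n+m}$. Since $\sigma\|w-w^0\|\le\|\mathsf F(w^0,\xi)\|$, the solution is locally bounded in $(z,\xi)$. By uniqueness it is continuous.

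Fix $\xi$, and let primes refer to a second point $z'$. The equation gives $\|\pi-\pi'\|\le C\|w-w'\|$. Complementarity gives
\[
\sigma\|w-w'\|^2\le-\langle\pi-\pi',M(w-w')\rangle\le\|\pi-\pi'\|\,\|r-r'\| .
\]
Thus $\pi=(\pi_x,\pi_y)$ is Lipschitz in $z$, uniformly in $\xi$.

The KKT solution is a saddle point, with value $\psi_2$, of the Lagrangian
\[
F_2+\pi_x^\top(Tx+Wx_2-h)-\pi_y^\top(Ay+By_2-c),
\]
which is minimized in $(x_2,\pi_y)$ and maximized in $(y_2,\pi_x)$ over nonnegative multipliers. Its value at $(x_2,\pi_y,y_2',\pi_x')$ is therefore at least $\psi_2(z',\xi)$ for the parameter $z'$, and at most $\psi_2(z,\xi)$ for the parameter $z$. Hence
\[
\psi_2(z',\xi)-\psi_2(z,\xi)\le(\pi_x')^\top T(x'-x)-\pi_y^\top A(y'-y).
\]
Taking $x'=x$ proves concavity in $y$. Combining the inequality with the one obtained by exchanging $z$ and $z'$ gives $\nabla_z\psi_2=(T^\top\pi_x,-A^\top\pi_y)$.
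\end{proof}

Consequently $G(x,\cdot)$ is $\sigma$-strongly convex, and $\nabla\phi$ has a Lipschitz constant $L\ge\sigma$ on $X\times Y$. Put
\[
\kappa:=L/\sigma,\qquad\Lambda:=2L\kappa,\qquad \Gamma(x,y):=\theta(x)+G(x,y)\ge0 .
\]
Strong convexity gives
\begin{equation}\label{eq:sc}
\|y-\tilde y(x)\|\le\frac1\sigma\dist(0,\partial_yG(x,y)),\qquad
\Gamma(x,y)\le\frac1{2\sigma}\dist(0,\partial_yG(x,y))^2 .
\end{equation}
The next lemma is standard; see \cite{CT,LJJ}.

\begin{lemma}\label{l:theta}
The map $\tilde y$ is $\kappa$-Lipschitz on $X$, the map $\nabla\theta(x):=\nabla_x\phi(x,\tilde y(x))$ is $\Lambda$-Lipschitz on $X$, and
\begin{equation}\label{eq:quad}
|\theta(u)-\theta(x)-\langle\nabla\theta(x),u-x\rangle|\le\tfrac\Lambda2\|u-x\|^2\qquad(u,x\in X).
\end{equation}
Moreover, $\partial\Psi=\partial\bar f+\nabla\theta$ on $X$, and $\dist(0,\partial\Psi(x))\le\kappa\,\cR(x,y)$.
\end{lemma}

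\begin{proof}
We have $\dist(0,\partial_yG(x,\tilde y(u)))\le L\|u-x\|$, so \eqref{eq:sc} gives both Lipschitz bounds. The inequalities
\[
\phi(u,\tilde y(x))-\phi(x,\tilde y(x))\le\theta(u)-\theta(x)\le\phi(u,\tilde y(u))-\phi(x,\tilde y(u))
\]
show that $\nabla\theta$ is the gradient of $\theta$ relative to $X$. This yields \eqref{eq:quad} and the sum rule. The last bound follows from \eqref{eq:sc}.
\end{proof}

Fix a cube $Q_0\supset X$ of diameter $D>0$. In complexity bounds, the implied constants depend only on $n,L,\sigma,D,\diam Y$ and the parameters of the algorithm.

\begin{lemma}\label{l:ascent}
Given $x\in X$ and $\eta>0$, one can compute, with $O(\log(2+\eta^{-1}))$ oracle calls, a point $y\in Y$, a number $\tilde\theta$ and a vector $d$ such that
\[
\dist(0,\partial_yG(x,y))\le\eta,\qquad|\tilde\theta-\theta(x)|+(1+D)\|d-\nabla\theta(x)\|\le\eta .
\]
\end{lemma}

\begin{proof}
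Starting anywhere in $Y$, iterate $y^+\in\prox_{\bar g/(2L)}(y+d_y/(2L))$, where $d_y$ approximates $\nabla_y\phi(x,y)$ with tolerance $\delta$. Let $b=\|y^+-y\|$. The definition of the step and its optimality condition give
\[
\Gamma(x,y^+)\le\Gamma(x,y)-\tfrac L2b^2+\delta b,\qquad\dist(0,\partial_yG(x,y^+))\le3Lb+\delta .
\]
Stop when $b\le4\delta/L$. At an earlier step, $\Gamma$ decreases by at least $Lb^2/4\ge4\delta^2/L$, and $\Gamma(x,y^+)\le8L\kappa b^2$ by \eqref{eq:sc}. Thus $\Gamma\le8L\kappa(\diam Y)^2$ after the first such step, and each of them divides $\Gamma$ by at least $1+1/(32\kappa)$. So the loop stops after $O(\log(2+\delta^{-1}))$ steps, at a point $y$ with $\dist(0,\partial_yG(x,y))\le13\delta$.

One more call approximates $\phi(x,y)-g(y)$ and $\nabla_x\phi(x,y)$. By \eqref{eq:sc}, the results differ from $\theta(x)$ and $\nabla\theta(x)$ by at most $\delta+(13\delta)^2/(2\sigma)$ and $(1+13\kappa)\delta$. Take $\delta$ to be a small constant multiple of $\min\{1,\eta\}$.
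\end{proof}

For $q\in\R^n$, let $\bar q$ be its projection onto $X$, and define
\begin{equation}\label{eq:E}
E(q):=\min_u\big\{\bar f(u)+\theta(\bar q)+\langle\nabla\theta(\bar q),u-\bar q\rangle+\Lambda\|u-q\|^2\big\}.
\end{equation}
On $X$ this is the forward-backward envelope \cite{TSP}. To \emph{probe} $q$ with accuracy $\eta$ means to apply Lemma \ref{l:ascent} at $\bar q$ and solve \eqref{eq:E} with $(\tilde\theta,d)$ in place of $(\theta(\bar q),\nabla\theta(\bar q))$. This is one proximal step for $\bar f$. We call the resulting minimum value the \emph{score} $\tilde E(q)$, and denote a minimizer by $q^+$.

\begin{lemma}\label{l:probe}
For every $q\in\R^n$ and $u\in X$,
\begin{gather}
|\tilde E(q)-E(q)|\le\eta,\qquad \Psi^*\le E(q)\le\Psi(u)+\tfrac32\Lambda\|u-q\|^2,\label{eq:p1}\\
\Psi(q^+)+\tfrac\Lambda2\|q^+-q\|^2\le\tilde E(q)+\eta.\label{eq:p2}
\end{gather}
If $q\in X$, then also
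\begin{equation}\label{eq:p3}
\Psi(q^+)+\tfrac\Lambda2\|q^+-q\|^2\le\Psi(q)+2\eta,\qquad
\dist(0,\partial\Psi(q^+))\le3\Lambda\|q^+-q\|+\eta .
\end{equation}
\end{lemma}

\begin{proof}
For $u\in X$ we have $\|u-\bar q\|\le\|u-q\|$. By \eqref{eq:quad}, the expression in braces in \eqref{eq:E} lies between $\Psi(u)+\frac\Lambda2\|u-q\|^2$ and $\Psi(u)+\frac32\Lambda\|u-q\|^2$. The inexact data change it by at most $\eta$. This proves \eqref{eq:p1} and \eqref{eq:p2}, and the choice $u=q$ gives the first part of \eqref{eq:p3}. The second part follows from $-d-2\Lambda(q^+-q)\in\partial\bar f(q^+)$.
\end{proof}

\section{A convergent sequence of restart points}

We need a procedure that returns an $O(2^{-j})$-KKT point for each $j$, and whose outputs converge as $j\to\infty$. A coarse subdivision selects one minimizer of $\Psi$ in the limit. A fine search, confined to $(n-1)$-dimensional spheres, then keeps a descent path near this minimizer.

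Bisect $Q_0$ repeatedly in all coordinates. The closed cubes of level $i$ have diameter $D_i:=2^{-i}D$. A \emph{chain} is a finite or infinite sequence $Q_0\supset Q_1\supset\cdots$ in which $Q_i$ has level $i$. Fix an order on the $2^n$ children of each cube, and order chains of equal length lexicographically. An \emph{$s$-net} of a set is a finite subset that comes within distance $s$ of each of its points. A sphere of radius $r$ has an $s$-net with $O(1+(r/s)^{n-1})$ points, and we always use nets of this size.

\begin{algorithm}[H]
\caption{Restart point of order $j\ge1$}\label{alg:search}
\begin{algorithmic}[1]
\State Set $\eps=2^{-j}$, $J=\lceil 2j/(n+2)\rceil$ and $\eta=\Lambda\eps^2/8$. All probes have accuracy $\eta$.
\State Probe the centers of all cubes of levels $0,\dots,J$, and let $E_{\min}$ be the least score. Call a cube of level $i$ \emph{admissible} if the score of its center is at most $E_{\min}+\Lambda D_i^2+2\eta$.
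\State Select the first chain $Q_0\supset\dots\supset Q_J$ of admissible cubes, or any such sequence of cubes if no admissible chain exists. Let $q_i$ be the center of $Q_i$.
\For{$i=0,\dots,J$}
\State Probe a $\sqrt{\eps D_i}$-net of the sphere $S_i=\{u:\|u-q_i\|=D_i\}$.
\State Let $q$ have the least score among the net points and $q_J$, and set $u^0=q^+$.
\State Compute $u^{t+1}=(u^t)^+$ for $t=0,1,\dots$ until $\|u^{t+1}-u^t\|\le\eps$. Set $a_i=u^{t+1}$.
\EndFor
\State Let $\hat x^j$ be a point of $\{a_0,\dots,a_J\}$ nearest to $q_J$. Obtain $\hat y^j$ from Lemma \ref{l:ascent} at $\hat x^j$.
\State \Return $\hat z^j=(\hat x^j,\hat y^j)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{l:chain}
An admissible chain exists in line 3. There are an infinite chain $\{Q_i^*\}$ and a minimizer $p^*$ of $\Psi$, both independent of the oracle errors, such that $\bigcap_iQ_i^*=\{p^*\}$ and, for each fixed $i$, the selected cube $Q_i$ equals $Q_i^*$ for all large $j$.
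\end{lemma}

\begin{proof}
Call a cube of level $i$ with center $q$ \emph{good} if $E(q)\le\Psi^*+\Lambda D_i^2$. By \eqref{eq:p1}, a cube that contains a minimizer of $\Psi$ is good. So an infinite chain of good cubes exists, and
\begin{equation}\label{eq:Emin}
\Psi^*-\eta\le E_{\min}\le\Psi^*+\Lambda D_J^2+\eta .
\end{equation}
By the left inequality, good cubes of level at most $J$ are admissible. By the right inequality, a fixed cube that is not good is inadmissible for all large $j$.

Let $\{Q_i^*\}$ be the first infinite chain of good cubes. It is obtained by always choosing the first child that lies on an infinite good chain. Let $p^*$ be its intersection point and $q_i^*$ its centers. Inequality \eqref{eq:p2} for an exact probe gives
\[
\Psi((q_i^*)^+)+\tfrac\Lambda2\|(q_i^*)^+-q_i^*\|^2\le\Psi^*+\Lambda D_i^2 .
\]
Hence $(q_i^*)^+\to p^*$, and $\Psi(p^*)=\Psi^*$ by lower semicontinuity.

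Fix $i$. None of the finitely many chains that precede $(Q_0^*,\dots,Q_i^*)$ extends to an infinite good chain. By K\"onig's lemma, there is a level $i'$ such that none of them extends to a good chain reaching level $i'$. For large $j$ we have $J\ge i'$, and every admissible cube of level at most $i'$ is good. Then the selected chain cannot begin with a predecessor of $(Q_0^*,\dots,Q_i^*)$. It cannot begin with a successor either, since $(Q_0^*,\dots,Q_J^*)$ is admissible.
\end{proof}

\begin{proposition}\label{p:search}
The outputs of Algorithm \ref{alg:search} have the following properties.
\begin{itemize}
\item[(i)] $\cR(\hat z^j)=O(2^{-j})$ and $\Psi(\hat x^j)\to\Psi^*$.
\item[(ii)] If $n\ge2$, the number of probes is $O(2^{j(n-1)/2}+j\,2^{2nj/(n+2)})$.
\item[(iii)] $\hat z^j\to(p^*,\tilde y(p^*))$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $Q_J$ is admissible, \eqref{eq:p2} and \eqref{eq:Emin} show that, for every $i$, the starting point in line 6 satisfies
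\begin{equation}\label{eq:start}
\Psi(u^0)-\Psi^*+\tfrac\Lambda2\|u^0-q\|^2\le\gamma_j:=2\Lambda D_J^2+4\eta .
\end{equation}
Note that $\gamma_j\to0$. By \eqref{eq:p3} and the choice of $\eta$, a step in line 7 of length $s>\eps$ satisfies
\begin{equation}\label{eq:drop}
\Psi(u^t)-\Psi(u^{t+1})\ge\tfrac\Lambda4s^2\ge\tfrac\Lambda4\eps s .
\end{equation}
The final step has length at most $\eps$ and increases $\Psi$ by at most $2\eta$.

(i) We obtain $\Psi(\hat x^j)\le\Psi^*+\gamma_j+2\eta$ and $\dist(0,\partial\Psi(\hat x^j))\le3\Lambda\eps+\eta$. By Lemma \ref{l:ascent} and \eqref{eq:sc}, $\cR(\hat z^j)\le3\Lambda\eps+(2+\kappa)\eta$.

(ii) Line 2 uses $O(2^{nJ})=O(\eps^{-2n/(n+2)})$ probes. The nets contain
\[
\sum_{i=0}^JO\big(1+(D_i/\eps)^{(n-1)/2}\big)=O\big(J+\eps^{-(n-1)/2}\big)
\]
points. By \eqref{eq:start} and \eqref{eq:drop}, each of the $J+1$ loops in line 7 has at most $1+4\gamma_j/(\Lambda\eps^2)=O(\eps^{-2n/(n+2)})$ steps.

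(iii) Fix $i$. By Lemma \ref{l:chain}, for large $j$ the cube $Q_i=Q_i^*$ and the sphere $S_i$ do not depend on $j$. The cube lies strictly inside the sphere and contains $p^*$ and $q_J$. Every point on or inside the sphere is within $\frac32D_i$ of $p^*$. We claim that
\begin{equation}\label{eq:claim}
\limsup_{j\to\infty}\|a_i-p^*\|\le8D_i .
\end{equation}

Suppose first that $S_i$ contains a minimizer of $\Psi$. Some net point is within $\sqrt{\eps D_i}$ of it. So \eqref{eq:p1} and \eqref{eq:p2} give $\Psi(u^0)-\Psi^*\le\frac32\Lambda\eps D_i+2\eta$. By \eqref{eq:drop}, the path in line 7 has length at most $6D_i+2\eps$. Also $\|q-p^*\|\le\frac32D_i$, and $\|u^0-q\|\to0$ by \eqref{eq:start}. This proves \eqref{eq:claim}.

Suppose next that $S_i$ contains no minimizer. By compactness and lower semicontinuity, there is $\rho>0$ such that $\Psi>\Psi^*+\rho$ at all points within distance $\rho$ of $S_i$. For large $j$, all points $u^t$ satisfy $\Psi(u^t)\le\Psi^*+\gamma_j+2\eta<\Psi^*+\rho$, so they are farther than $\rho$ from $S_i$. By \eqref{eq:start} and \eqref{eq:drop}, all segments of the polygonal path $q,u^0,u^1,\dots$ are shorter than $\rho$ for large $j$. Hence this path does not meet $S_i$. It follows that $q=q_J$ and that the path stays inside the sphere. This proves \eqref{eq:claim} again.

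Since $q_J\to p^*$ and $\|\hat x^j-q_J\|\le\|a_i-q_J\|$, we get $\limsup_j\|\hat x^j-p^*\|\le8D_i$ for every $i$. Thus $\hat x^j\to p^*$. Finally, $\|\hat y^j-\tilde y(\hat x^j)\|\le\eta/\sigma$ and $\tilde y$ is continuous.
\end{proof}

\begin{remark}
Line 3 combines the bounding test of branch and bound \cite{HT} with the leftmost path construction of computability theory \cite{Soare}. The balance between a grid and a descent phase, with exponent $2n/(n+2)$, is due to Vavasis \cite{Vav}. Sampling a hypersurface to confine descent is the idea of gradient flow trapping \cite{BM,HZ}. What we add is the alternative in part (iii): a sphere either contains a minimizer, which makes the descent path short, or is eventually impassable. This makes the outputs converge across all accuracies, and the algorithm need not know which case holds.
\end{remark}

\section{The safeguarded IPPGDA algorithm}

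Let $\alpha,\beta>0$. An IPPGDA step \cite{SC} from $z=(x,y)$ with tolerance $\delta$ obtains $(d_x,d_y)$ within $\delta$ of $\nabla\phi(z)$ and computes
\begin{equation}\label{eq:step}
x^+\in\prox_{\alpha\bar f}(x-\alpha d_x),\qquad y^+\in\prox_{\beta\bar g}(y+\beta d_y).
\end{equation}
In this section $z^+$ denotes the result of \eqref{eq:step}. We group the steps into epochs of doubling size and give epoch $j$ the length budget $\Delta/j^2$.

\begin{algorithm}[H]
\caption{Safeguarded IPPGDA for problem \eqref{eq:P}--\eqref{eq:P2}}\label{alg:main}
\begin{algorithmic}[1]
\Require $z^0\in X\times Y$, stepsizes $\alpha,\beta>0$ and a budget $\Delta>0$; set $k=0$
\For{$j=1,2,\dots$}
\State $\ell\gets0$
\For{$t=1,\dots,2^j$}
\State Compute $z^+$ from $z^k$ by \eqref{eq:step} with tolerance $4^{-j}$, and set $\ell\gets\ell+\|z^+-z^k\|$.
\If{$\ell\le\Delta/j^2$}
\State $z^{k+1}\gets z^+$, $k\gets k+1$
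\Else
\State (Restart) Compute $\hat z^j$ by Algorithm \ref{alg:search}. Set $z^{k+1}\gets\hat z^j$, $k\gets k+1$, and end epoch $j$.
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

For $\Delta=\infty$ this is plain IPPGDA. The points visited inside Algorithm \ref{alg:search} are trial points, as in a line search, and are not among the iterates $z^k$.

\subsection{Estimates for the IPPGDA steps}

Convergence of Algorithm \ref{alg:main} holds for all stepsizes. To show that restarts cease, we use the condition
\begin{equation}\label{eq:sizes}
\beta\le\frac1{2L},\qquad\alpha\le\frac{\beta}{70\kappa^2},
\end{equation}
and the usual potential $V(z):=\Psi(x)+\Gamma(x,y)\ge\Psi^*$; see, for example, \cite{LNPZ}.

\begin{lemma}\label{l:step}
Every step \eqref{eq:step} satisfies
\begin{equation}\label{eq:res}
\cR(z^+)\le(\alpha^{-1}+\beta^{-1}+2L)\|z^+-z\|+2\delta .
\end{equation}
Under \eqref{eq:sizes} it also satisfies
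\begin{equation}\label{eq:desc}
V(z^+)+\frac1{16\beta}\|z^+-z\|^2\le V(z)+64\beta\kappa^2\delta^2 .
\end{equation}
\end{lemma}

\begin{proof}
The optimality conditions $-d_x-(x^+-x)/\alpha\in\partial\bar f(x^+)$ and $d_y-(y^+-y)/\beta\in\partial\bar g(y^+)$ give \eqref{eq:res}.

Assume \eqref{eq:sizes}, and let $s=\|x^+-x\|$ and $b=\|y^+-y\|$. The second optimality condition and \eqref{eq:sc} give
\[
\|y-\tilde y(x)\|\le b+\frac{(\beta^{-1}+L)b+\delta}{\sigma}\le\frac{2b/\beta+\delta}{\sigma}.
\]
We have $V=\bar f+\bar g+(2\theta-\phi)$. The gradient of $2\theta-\phi$ at $z$ differs from $(d_x,-d_y)$ by at most $2L\|y-\tilde y(x)\|+\delta$ in the $x$-block, and by at most $\delta$ in the $y$-block. Compare $z^+$ with $z$ in the two proximal problems, and use \eqref{eq:quad} and the $L$-smoothness of $\phi$. This yields
\[
V(z)-V(z^+)\ge\Big(\frac1{2\alpha}-\Lambda-\frac L2\Big)s^2+\frac{b^2}{4\beta}-\frac{4\kappa}{\beta}bs-(2\kappa+1)\delta s-\delta b .
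\]
Now $4\kappa bs\le b^2/8+32\kappa^2s^2$, $\Lambda+L/2\le2\kappa^2/\beta$ and $1/(2\alpha)\ge35\kappa^2/\beta$. So the right side is at least $\frac1{8\beta}\|z^+-z\|^2-4\kappa\delta\|z^+-z\|$. Young's inequality gives \eqref{eq:desc}.
\end{proof}

\begin{lemma}\label{l:epoch}
Assume \eqref{eq:sizes}, and let $\Psi$ have the {\L}ojasiewicz property at the level $v$ with exponent $\mu$. There are $w_0,C>0$ with the following property. Suppose that $|V-v|\le w$ at all points of a run of $2^j$ steps \eqref{eq:step} with tolerance $4^{-j}$, where $8^{-j}\le w\le w_0$. Then the run has length at most $C(2^jw)^{1/2}$, and its last point satisfies
\[
V-v\le C(2^{-j}w)^{1/(2\mu)}+C8^{-j}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:desc}, the squared step lengths sum to at most $C(w+8^{-j})\le Cw$. The Cauchy--Schwarz inequality gives the length bound.

Some step has length at most $C(2^{-j}w)^{1/2}$, and $4^{-j}\le(2^{-j}w)^{1/2}$. By \eqref{eq:res}, the end point $z$ of this step has $\cR(z)\le C(2^{-j}w)^{1/2}$. By \eqref{eq:sc}, $\Gamma(z)\le C2^{-j}w$, so $|\Psi(x)-v|\le c_0$ if $w_0\le1$ is small enough. Definition \ref{d:L} and Lemma \ref{l:theta} now give $V(z)-v\le C(2^{-j}w)^{1/(2\mu)}$. The remaining steps increase $V$ by at most $C8^{-j}$.
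\end{proof}

\subsection{Global convergence and complexity}

We can now state the main result.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:1}--\ref{a:2} hold, let $\alpha,\beta,\Delta\in(0,\infty)$, and let $\{z^k\}$ be generated by Algorithm \ref{alg:main}.
\begin{itemize}
\item[(i)] The whole sequence $\{z^k\}$ converges to a KKT point $(\bar x,\tilde y(\bar x))$, and $0\in\partial\Psi(\bar x)$. If there are finitely many restarts, then $\sum_k\|z^{k+1}-z^k\|<\infty$. Otherwise the limit is a global minimax point.
\item[(ii)] If $n\ge2$, then for every $\eps\in(0,\frac12)$ an $\eps$-KKT iterate is produced within
\[
O\big(\eps^{-(n-1)/2}\log\eps^{-1}+\eps^{-2n/(n+2)}\log^2\eps^{-1}\big)
\]
oracle calls, counting those made by Algorithm \ref{alg:search}. For $n\ge4$ this is $O(\eps^{-(n-1)/2}\log\eps^{-1})$.
\item[(iii)] If \eqref{eq:sizes} holds and $\Psi$ has the {\L}ojasiewicz property at the single level $\Psi^*$, then there are finitely many restarts.
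\item[(iv)] If \eqref{eq:sizes} holds and $\Psi$ is semialgebraic, then every run with $\Delta=\infty$ is also a run, without restarts, for all sufficiently large finite $\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that there are finitely many restarts. Since $\sum_j\Delta/j^2<\infty$, the sequence has finite length and converges to some $\bar z$. The approximate gradients converge to $\nabla\phi(\bar z)$. Passing to the limit in the proximal problem for $x^{k+1}$, and using lower semicontinuity, we get
\[
\bar f(\bar x)\le\bar f(u)+\langle\nabla_x\phi(\bar z),u-\bar x\rangle+\frac1{2\alpha}\|u-\bar x\|^2\qquad\text{for all }u .
\]
Hence $-\nabla_x\phi(\bar z)\in\partial\bar f(\bar x)$. In the same way $\nabla_y\phi(\bar z)\in\partial\bar g(\bar y)$. So $\cR(\bar z)=0$. By \eqref{eq:sc} and Lemma \ref{l:theta}, $\bar y=\tilde y(\bar x)$ and $0\in\partial\Psi(\bar x)$.

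Suppose that there are infinitely many restarts. From a restart in epoch $j$ until the next restart, all iterates lie within $\sum_{i>j}\Delta/i^2\le\Delta/j$ of $\hat z^j$. By Proposition \ref{p:search}(iii), $z^k\to(p^*,\tilde y(p^*))$. This is a global minimax point. It is a KKT point because $0\in\partial\Psi(p^*)=\partial\bar f(p^*)+\nabla\theta(p^*)$.

(ii) Every epoch $j$ produces an $O(2^{-j})$-KKT iterate. If the epoch ends with a restart, this is Proposition \ref{p:search}(i). Otherwise one of its $2^j$ steps has length at most $\Delta2^{-j}$, and \eqref{eq:res} applies. A probe in epoch $j$ costs $O(j)$ calls by Lemma \ref{l:ascent}. By Proposition \ref{p:search}(ii), the first $j$ epochs therefore cost
\[
O\big(2^j+j\,2^{j(n-1)/2}+j^2\,2^{2nj/(n+2)}\big)
\]
calls. Take $j=\log_2\eps^{-1}+O(1)$. Note that $2n/(n+2)\ge1$ for $n\ge2$, and $2n/(n+2)<(n-1)/2$ for $n\ge4$.

(iii) Fix $\nu$ with $1<\nu<1/\mu$. Let $j$ be large, and suppose that epoch $j$ starts with
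\begin{equation}\label{eq:inv}
V-\Psi^*\le2^{-\nu j}.
\end{equation}
By \eqref{eq:desc}, $0\le V-\Psi^*\le2\cdot2^{-\nu j}$ along any $2^j$ steps with tolerance $4^{-j}$. By Lemma \ref{l:epoch}, their length is at most $C2^{(1-\nu)j/2}\le\Delta/j^2$. So the epoch has no restart, and it ends with $V-\Psi^*\le C2^{-j/\mu}\le2^{-\nu(j+1)}$. By induction, no later restart occurs.

Now suppose that a restart occurs in a sufficiently late epoch $j$. Proposition \ref{p:search}(i), Definition \ref{d:L} and \eqref{eq:sc} give $V(\hat z^j)-\Psi^*\le C2^{-j/\mu}\le2^{-\nu(j+1)}$. Thus \eqref{eq:inv} holds for epoch $j+1$, and this restart is the last.

(iv) Consider a run with $\Delta=\infty$. By \eqref{eq:desc}, the total increase of $V$ from epoch $j$ on is at most $C8^{-j}$. So $V(z^k)$ has a limit $v$, and $V-v\ge-C8^{-j}$ throughout epoch $j$. Let $w_j$ be the larger of $8^{-j}$ and the maximum of $|V-v|$ in epoch $j$. Then $w_j\to0$. Lemma \ref{l:epoch} at the level $v$ gives, for large $j$,
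\[
w_{j+1}\le C(2^{-j}w_j)^{1/(2\mu)}+C8^{-j}.
\]
Hence a bound $w_j\le C2^{-\nu j}$ with $\nu\in[0,1]$ implies the same bound with the exponent $(1+\nu)/(2\mu)\ge\nu+\mu^{-1}-1$. Starting from $\nu=0$, we reach some $\nu>1$ in finitely many rounds. The length of epoch $j$ is then at most $C2^{(1-\nu)j/2}$. This is below $\Delta/j^2$ for all $j$ once $\Delta$ is large.
\end{proof}

\begin{remark}
Under the hypotheses of part (i), \cite[Theorem 5.1]{SC} gives only criticality of cluster points. Part (iii) yields finite length with no condition at nonoptimal critical values. Parts (i) and (iv) together recover the conclusion of \cite[Theorem 5.1(ii)]{SC} for plain IPPGDA, with our stepsizes and tolerances. The KL arguments in (iii) and (iv) are of the usual kind \cite{ABS,CT}.
\end{remark}

\subsection{Convergence for the true problem}\label{s:true}

For a general distribution we answer the oracle calls by sampling. Suppose that the $l$-th call has tolerance $\delta$. Draw
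\begin{equation}\label{eq:N}
N_l=\lceil\delta^{-2}\log^2(l+1)\rceil
\end{equation}
fresh independent samples of $\xi$. Compute $\psi_2$ and $\nabla_z\psi_2$ for each sample with error at most $\delta/2$, and use the averages in place of the expectations.

\begin{theorem}\label{t:true}
Let Assumptions \ref{a:1}--\ref{a:2} hold, and run Algorithm \ref{alg:main} with the sampling rule \eqref{eq:N}. Then parts (i) and (iii) of Theorem \ref{t:main} hold almost surely. In particular, for every distribution on $\Xi$, the iterates converge almost surely to a single KKT point of \eqref{eq:P}.
\end{theorem}

\begin{proof}
By Lemma \ref{l:second}, the sampled values and gradients are uniformly bounded. Conditionally on the past, Hoeffding's inequality bounds the probability that call $l$ misses its tolerance by $C\exp(-\log^2(l+1)/C)$. These bounds are summable. By the Borel--Cantelli lemma, almost surely only finitely many calls are inaccurate.

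On this event every inner loop terminates, since the termination arguments in Lemma \ref{l:ascent} and Proposition \ref{p:search} apply from any starting point. Algorithm \ref{alg:search} uses no data from earlier epochs. So all sufficiently late epochs use only accurate answers, and the proofs of (i) and (iii) involve only such epochs.
\end{proof}

\section{A lower complexity bound for convergent methods}

We now show that the exponent $(n-1)/2$ is forced by the requirement of convergence. Let $n\ge2$ and $X=3\B$. For a $C^1$ function $\theta$ on $\R^n$, let $[\theta]$ be the Lipschitz constant of $\nabla\theta$, and put
\[
\cF:=\{\theta:\ [\theta]\le1\text{ and }\nabla\theta\text{ has a zero in }X\},\qquad
\res_\theta(x):=\dist(0,\nabla\theta(x)+\mathcal N_X(x)).
\]
Each $\theta\in\cF$ gives an instance of \eqref{eq:P} with $L=\sigma=1$: take $f=0$, $\psi_1(x,y)=\theta(x)$, $g(y)=y^2/2$, $Y=[-1,1]$, and a second stage with $T=A=0$ and value zero. For this instance $\res_\theta(x)\le\cR(x,y)$. We call $x$ $\eps$-critical if $\res_\theta(x)\le\eps$.

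\begin{definition}
At step $k=1,2,\dots$, a first-order method chooses a query $q^k\in X$, receives $\theta(q^k)$ and $\nabla\theta(q^k)$ exactly, and reports an iterate $x^k\in X$. Each choice is a measurable function of a random seed and the answers received so far. Its complexity $\cT(\eps)\in\mathbb N\cup\{\infty\}$ is the least $k$ such that, for every $\theta\in\cF$, one of $x^1,\dots,x^k$ is $\eps$-critical with probability at least $2/3$.
\end{definition}

Iterates may be repeated and need not be queries, so this model includes Algorithm \ref{alg:main}. We call $q^1,x^1,q^2,x^2,\dots$ the \emph{visited points}. Suppose that two functions agree outside a closed set and that, for a given seed, the first $t$ visited points for one of them avoid this set. Then the first $t+1$ visited points are the same for both functions. We refer to this fact as \emph{locality}.

The proof is a resisting oracle argument in the sense of \cite{NY}. Once a fast method has approached the only critical point, we cut a narrow groove through a region it has not visited, and move the critical point to the far end. The next groove is cut inside the previous one.

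\subsection{Moving the critical point}

Let $e_1$ be the first coordinate vector and $O_j:=\B((-1)^je_1,\frac14)$.

\begin{definition}\label{d:plateau}
A plateau of index $j\ge1$ is a tuple $(\theta,\tau,\cC,p)$, where $[\theta]\le1-2^{-j}$ and $[\tau]<\infty$, with the following properties.
\begin{itemize}
\item[(a)] The set $\cC\subset2\B$ is open and convex, $p\in\cC\cap O_j$, and $\cC\cap O_{j+1}\ne\emptyset$.
\item[(b)] On $\cC$, the function $\theta$ is constant and $\tau(x)=\frac12\|x-p\|^2$.
\item[(c)] There is $c_1>0$ such that $\res_{\theta+\lambda\tau}\ge c_1\lambda$ on $X\setminus\cC$ for all sufficiently small $\lambda>0$.
\end{itemize}
\end{definition}

A plateau of index 1 is given by $\theta=\frac14\dist(\cdot,2\B)^2$, $\tau=\frac12\|\cdot+e_1\|^2$, $\cC=\B(0,2)$ and $p=-e_1$. Indeed, taking inner products with $x/\|x\|$ gives (c) with $c_1=1$.

\begin{lemma}\label{l:move}
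Suppose that a method satisfies
\begin{equation}\label{eq:fast}
\liminf_{\eps\downarrow0}\eps^{(n-1)/2}\,\cT(\eps)=0,
\end{equation}
and let $(\theta,\tau,\cC,p)$ be a plateau of index $j$. Then there are $\hat\theta\in\cF$, numbers $\lambda,\eps>0$, an integer $k\ge\max\{j,\cT(\eps)\}$, a compact set $\Omega\subset\cC$ and a plateau $(\theta',\tau',\cC',p')$ of index $j+1$ such that:
\begin{itemize}
\item[(i)] $\hat\theta=\theta+\lambda\tau$ outside $\cC$, and $[\hat\theta-\theta]$ and $[\theta'-\hat\theta]$ are at most $2^{-j-2}$;
\item[(ii)] every $\eps$-critical point of $\hat\theta$ lies in $\cC\cap O_j$;
\item[(iii)] $\cC'\subset\Omega$, and outside $\Omega$ we have $\theta'=\hat\theta$ and $\tau'=0$;
\item[(iv)] on $\hat\theta$, the first $2k$ visited points avoid $\Omega$ with probability at least $1-2^{-j}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: parameters.} Choose $\bar p\in\cC\cap O_{j+1}$ and put $\ell=\|\bar p-p\|>1$. Choose $d>0$ so small that the closed $3d$-neighborhoods of the segment $[p,\bar p]$, of $p$ and of $\bar p$ lie in $\cC$, $O_j$ and $O_{j+1}$, respectively. Let $\Sigma$ be the spherical cap of unit vectors $e$ with $\|p+\ell e-\bar p\|\le d$.

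A \emph{chart} is a map $H(x)=x-p+b(x)$, where $b$ is smooth with compact support in $\B(p,d)$, $\sup\|\nabla b\|<\frac12$ and $\sup\|\nabla^2b\|<1$. It is a diffeomorphism of $\R^n$ and a translation outside $\B(p,d)$, so it maps $\B(p,d)$ onto $\B(0,d)$. For $\lambda>0$ put
\[
\theta_H(x):=\theta(x)+\lambda\tau(x)+\tfrac\lambda2\big(\|H(x)\|^2-\|x-p\|^2\big).
\]
On $\cC$ this is a constant plus $\frac\lambda2\|H\|^2$, so its gradient vanishes at $H^{-1}(0)$. Also $[\theta_H-\theta]\le C\lambda$, uniformly over all charts.

Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,1]$, $\chi<1$ on $(1,\infty)$ and $\chi=0$ on $[2,\infty)$. For a unit vector $e$ and an angle $\vartheta\in(0,\pi/6]$, define $\zeta_e(0)=0$ and
\[
\zeta_e(u):=\frac12\|u\|^2\,\chi\Big(\frac{\angle(u,e)}{\vartheta}\Big)\,\chi\Big(\frac{\|u\|-\ell}{d}\Big)\qquad(u\ne0).
\]
For $i=1,2$, define the convex sectors
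\[
K_e^i:=\{0\}\cup\{u:\ 0<\|u\|\le\ell+id,\ \angle(u,e)\le i\vartheta\}.
\]
The function $\zeta_e$ vanishes outside $K_e^2$, and it equals $\frac12\|u\|^2$ precisely on $K_e^1$. The function $\|u\|^2\chi(\angle(u,e)/\vartheta)$ is positively homogeneous of degree two and smooth away from the origin. Its second derivatives on the unit sphere are $O(\vartheta^{-2})$, so its gradient is $O(\vartheta^{-2})$-Lipschitz on $\R^n$. The last factor in $\zeta_e$ is a fixed smooth cutoff. Hence
\[
[\zeta_e\circ H]\le A_0\vartheta^{-2},
\]
with $A_0$ independent of $e$, $\vartheta$ and $H$.

Now set $\vartheta=(2^{j+2}A_0\lambda)^{1/2}$ and $\eps=\frac12\min\{c_1,d\}\lambda$. For small $\lambda$, the cap $\Sigma$ contains $M\ge c_2\eps^{-(n-1)/2}$ pairwise disjoint closed caps of angular radius $2\vartheta$, where $c_2>0$ does not depend on $\lambda$. By \eqref{eq:fast}, we can fix $\lambda$ so small that (c) applies, $\vartheta\le\pi/6$, $[\theta_H-\theta]\le2^{-j-2}$ for all charts, and $k:=\max\{j,\cT(\eps)\}$ satisfies
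\begin{equation}\label{eq:kM}
2k/M\le2^{-j-1}.
\end{equation}
Every $\theta_H$ then belongs to $\cF$. Its residual is at least $c_1\lambda$ outside $\cC$, and at least $d\lambda$ on $\cC\setminus\B(p,d)$. So its $\eps$-critical points lie in $\B(p,d)\subset\cC\cap O_j$.

\emph{Step 2: hiding the critical point.} We claim that for every $t\ge0$ there is a chart $H$ such that, on $\theta_H$, the point $H^{-1}(0)$ is among the first $t$ visited points with probability less than $2^{-j-1}$. This is clear for $t=0$.

Let $H$ work for $t$. There is a small closed ball $Z\subset\B(p,d)$ centered at $H^{-1}(0)$ that the first $t$ visited points meet with probability less than $2^{-j-1}$. Let $\omega$ be a smooth function supported in $Z$ and equal to 1 near its center. For small $s>0$, the map $H_s:=H-s\omega e_1$ is a chart whose zero is $H^{-1}(se_1)\in Z$. These zeros are distinct. We can therefore choose $s$ so that the zero of $H_s$ is not an atom of the law of the $(t+1)$-st visited point on $\theta_H$. Since $\theta_{H_s}=\theta_H$ outside $Z$, locality shows that $H_s$ works for $t+1$.

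Fix a chart $H$ that works for $t=2k$, and put $\hat\theta:=\theta_H$. Then (ii) holds.

\emph{Step 3: an unexplored sector.} Run the method on $\hat\theta$. Choose $\rho\in(0,d)$ such that the first $2k$ visited points meet $H^{-1}(\rho\B)$ with probability less than $2^{-j-1}$. As $e$ ranges over the centers of the $M$ caps, the sets $H^{-1}(K_e^2\setminus\{0\})$ are disjoint. So one of them is met by these points with probability at most $2k/M$. Fix this $e$, and put
\[
\Omega:=H^{-1}(K_e^2\cup\rho\B).
\]
Then (iv) follows from \eqref{eq:kM}. The set $\Omega$ is contained in $(p+K_e^2)\cup\B(p,d)$, which lies within $3d$ of $[p,\bar p]$. Thus $\Omega\subset\cC$.

\emph{Step 4: the new plateau.} The compact set $K_e^1$ lies in the interior of $K_e^2\cup\rho\B$. Choose a smooth function $\tau_0$ that is supported in $K_e^2\cup\rho\B$ and equals $\frac12\|u-\ell e\|^2$ on an open set $\mathcal U$ with $K_e^1\subset\mathcal U\subset K_e^2\cup\rho\B$. Define
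\begin{gather*}
\theta':=\hat\theta-\lambda\,\zeta_e\circ H,\qquad\tau':=\tau_0\circ H,\qquad p':=p+\ell e,\\
\cC':=p+\{u\in\operatorname{int}K_e^1:\langle u,e\rangle>d\}.
\end{gather*}
On $\cC'$ we have $H(x)=x-p$. Properties (i) and (iii) follow from the construction, and $[\theta']\le1-2^{-j-1}$. The open convex set $\cC'$ contains $p'\in O_{j+1}$ and $p+2de\in O_j=O_{j+2}$. So (a) and (b) hold for the new tuple.

It remains to verify (c). On $\cC$, the function $\theta'$ is a constant plus $F\circ H$, where
\[
F(u):=\lambda\big(\tfrac12\|u\|^2-\zeta_e(u)\big)\ge0 .
\]
As a function of $r=\|u\|$ and $\varphi=\angle(u,e)$, $F$ is nondecreasing in each variable. We have $\nabla F=0$ on $K_e^1$, and $\partial F/\partial r>0$ outside $K_e^1$. The singular values of $\nabla H$ are at least $\frac12$, so on $\cC$ it suffices to bound gradients in the variable $u=H(x)$. Let $\lambda'>0$ be small and $x\in X\setminus\cC'$. There are three cases.

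If $u\notin\mathcal U$, then $\res_{\theta'}(x)$ is bounded below by a positive constant. For $x\notin\cC$ this follows from (c) for the old plateau. For $x\in\cC$ it holds because $\nabla F$ has no zero on the compact set $H(\overline{\cC})\setminus\mathcal U$. Since $\nabla\tau'$ is bounded, $\res_{\theta'+\lambda'\tau'}(x)\ge\lambda'$ for all small $\lambda'$, uniformly in such $x$.

If $u\in K_e^1$, the gradient of $F+\lambda'\tau_0$ is $\lambda'(u-\ell e)$. Here $\|u-\ell e\|$ is bounded away from zero, since $u$ lies outside the open neighborhood $H(\cC')$ of $\ell e$.

If $u\in\mathcal U\setminus K_e^1$, the gradient is $\nabla F(u)+\lambda'(u-\ell e)$. The radial and angular components of $\nabla F$ are nonnegative, and those of $u-\ell e$ are $r-\ell\cos\varphi$ and $\ell\sin\varphi$. If $r>\ell+d$ or $\varphi\ge2\pi/3$, the radial component of the gradient is at least $\lambda'\min\{d,\ell/2\}$. Otherwise $\vartheta<\varphi<2\pi/3$, and the angular component is at least $\lambda'\ell\sin\vartheta$.

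In each case the residual is at least a fixed positive multiple of $\lambda'$. This proves (c).
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{t:lower}
Let $n\ge2$. If a first-order method satisfies \eqref{eq:fast}, then there is $\theta^*\in\cF$ on which its iterates fail to converge with probability at least $1/3$. Consequently, every method whose iterates converge almost surely for each $\theta\in\cF$ satisfies
\[
\liminf_{\eps\downarrow0}\eps^{(n-1)/2}\,\cT(\eps)>0 .
\]
\end{theorem}

\begin{proof}
Apply Lemma \ref{l:move} repeatedly, starting from the plateau of index 1. Denote the objects at index $j$ by $\cC_j$, $\hat\theta_j$, $\eps_j$, $k_j$ and $\Omega_j$. Then $\Omega_{j+1}\subset\cC_{j+1}\subset\Omega_j$. By parts (i) and (iii) of the lemma, $\hat\theta_{j+1}-\hat\theta_j$ vanishes outside $\Omega_j\subset2\B$, and $[\hat\theta_{j+1}-\hat\theta_j]\le2^{-j-1}$. So the functions $\hat\theta_j$ and their gradients converge uniformly. The limit $\theta^*$ belongs to $\cF$, since $X$ is compact, and $\theta^*=\hat\theta_j$ outside $\Omega_j$.

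Run the method on $\theta^*$, and let $j\ge2$. By part (iv) and locality, with probability at least $1-2^{-j}$ the first $k_j$ iterates are the same as on $\hat\theta_j$ and avoid $\Omega_j$. Since $k_j\ge\cT(\eps_j)$, part (ii) shows that, with probability at least $\frac23-2^{-j}$, some iterate lies in $\cC_j\cap O_j\subset\Omega_{j-1}$. With probability at least $1-2^{1-j}$, the first $k_{j-1}\ge j-1$ iterates avoid $\Omega_{j-1}$. Therefore
\[
\operatorname{Prob}\{x^i\in O_j\text{ for some }i\ge j\}\ge\tfrac23-3\cdot2^{-j}.
\]
These events decrease along even $j$, and also along odd $j$. Hence each of the balls $O_1$ and $O_2$ contains $x^i$ for infinitely many $i$ with probability at least $2/3$. With probability at least $1/3$ both do. The balls are a positive distance apart, so the iterates then fail to converge.
\end{proof}

\begin{remark}
On $\cF$ the inner maximization is explicit, so a probe costs one query. Algorithm \ref{alg:main} then has $\cT(\eps)=O(\eps^{-(n-1)/2})$ for $n\ge4$, and the two bounds agree exactly in order. For general instances of \eqref{eq:P}, they differ by the logarithmic cost of Lemma \ref{l:ascent}.

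For $n\ge6$, every method with $\cT(\eps)=O(\eps^{-2})$ satisfies \eqref{eq:fast} and so fails to converge on some instance. This includes plain IPPGDA with exact gradients and stepsizes \eqref{eq:sizes}, whose $x$-update on $\cF$ is the projected gradient method. The classical counterexamples \cite{AMA} concern particular dynamics. Theorem \ref{t:lower} also rules out any repair by momentum, averaging, randomization or selection of outputs that keeps the $O(\eps^{-2})$ guarantee.
\end{remark}

\section{Conclusion}

A restart safeguard makes IPPGDA converge to a single KKT point of \eqref{eq:P}--\eqref{eq:P2} without semialgebraicity, for SAA problems and, almost surely, for the true problem. On semialgebraic problems, under \eqref{eq:sizes}, the safeguard acts only finitely often. Its worst-case cost has the exponent $(n-1)/2$ for $n\ge4$, and no convergent first-order method has a smaller one.

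Two questions are not settled here. The upper and lower bounds do not match for $n=2,3$. We also do not know whether some method can guarantee finite length, in addition to convergence, without any {\L}ojasiewicz condition.

\end{document}
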